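# Random Convolution, Route by Route: A Short Proof of the Convergence Theorem for Random CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

To explain why untrained convolutional and deconvolutional networks can reproduce an image, He et al. (2017) showed that the output of a random CNN converges, as its channels multiply, to a weighted norm of the input over each receptive field. We give a simpler proof. At every finite width, the output equals the limiting formula with finitely many sample means of expectation one inserted along the routes through the network. The theorem is then the law of large numbers for these means. The same identity gives both of their finite-width bounds in a few lines, removes their single-route assumption, and improves the multilayer rate from $N^{-1/4}$ to $N^{-1/2}$.

## 1. Introduction

Convolutional neural networks (CNNs) retain much of an image even before they are trained (Saxe et al., 2011; Nachum et al., 2022). He et al. (2017) found that a random CNN followed by a random deconvolutional network (DCN) returns a recognizable copy of its input. Their main theorem accounts for this by identifying the output in the limit of many channels. Two lines of later work bear on its proof, *infinite-width limits* and *length propagation*.

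Infinite-width limits are usually obtained by following a covariance matrix through the layers, as in Daniely et al. (2016). Novak et al. (2019) and Yang (2019) carry this out for Gaussian CNNs. Garriga-Alonso et al. (2019) note that the diagonal over pixels is often sufficient. Bassetti et al. (2026) streamline the concentration proof, and Bassetti and De Palma (2026) allow non-Gaussian i.i.d. weights. These arguments handle general activations, at the cost of an induction that passes a limit through each layer. They also assume independent weights, which an isotropic filter has only in the Gaussian case.

Length propagation is better understood in fully connected ReLU networks. With Gaussian weights, each layer multiplies the length of a vector by an independent factor of known law (Allen-Zhu et al., 2019; Hanin et al., 2022). Hanin and Rolnick (2018) show that the sum of reciprocal widths controls the fluctuations, and they remark that this extends to CNNs with constants depending on the kernel size. For CNNs, Baglioni et al. (2026) use an expansion over spatial paths whose gains are evaluated at the large-width kernels.

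Our proof applies the fully connected factorization at each pixel separately. Its two ingredients, rotating a patch onto a coordinate axis and counting routes, already appear in He et al. (2017). They use rotation to compute moments, take a limit in every layer, and count routes afterwards. We use rotation to identify a distribution, and we count routes before taking any limit.

The paper makes two contributions.

First, we prove the convergence theorem (Theorem 5.1 of He et al.) from one exact identity. No error has to be carried from layer to layer, and no correlation between pixels is computed. The argument also allows all layers to grow at once.

Second, we obtain their two variance bounds (Theorems 5.2 and 5.3) by computing two moments of that identity. This replaces their lemma on the recurrence operator, their recursion on angles, and their conversion between squared and unsquared vectors.

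## 2. Preliminaries

### 2.1. Network architecture

We use the model of He et al. (2017), with all pooling layers of $l_2$-norm type. Layer $i$ is a matrix $X^{(i)}\in\mathbb R^{N_i\times d_i}$, with one row per channel and one column $X^{(i)}_{:,p}$ per pixel. The input $X=X^{(0)}$ is fixed.

For $1\le i\le L-1$, each pixel $p$ of layer $i$ has a fixed *window* $\mathcal D^{(i)}_p$ of pixels in layer $i-1$. Its *patch* $Y^{(i)}_p$ is the vector that stacks the columns $X^{(i-1)}_{:,q}$ for $q\in\mathcal D^{(i)}_p$, with zeros in any padded positions. Each of these layers has one of three types.

- **Convolution.** Here $X^{(i)}_{j,p}=N_i^{-1/2}\,\mathrm{ReLU}(w^{(i,j)}\cdot Y^{(i)}_p)$, where $w^{(i,j)}$ is the $j$th filter and $\mathrm{ReLU}(x)=\max(x,0)$.
- **Pooling.** Here $X^{(i)}_{j,p}=\big(\sum_{q\in\mathcal D^{(i)}_p}(X^{(i-1)}_{j,q})^2\big)^{1/2}$.
- **Up-sampling.** Either the window is one pixel, whose column is copied, or it is empty and the column is zero.

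Layer $L-1$ is a convolution without the factor $N_{L-1}^{-1/2}$. The output is its channel mean,
$$\mathbf f_p=\frac1{N_{L-1}}\sum_{j=1}^{N_{L-1}}X^{(L-1)}_{j,p}.$$
We write $H$ for the set of convolutional layers before layer $L-1$. The channel counts of the convolutional layers are called the *widths*. Because up-sampling is allowed, the model includes CNN-DCN networks.

### 2.2. Random distributions

**Definition 2.1 (Random CNN; He et al., 2017).** All filters are independent, and those of one layer share an isotropic density. Set
$$k^{(i)}_m=\tfrac12\,\mathbb E\,|w^{(i,1)}_1|^m,\qquad K^{(i)}_m=\frac{k^{(i)}_{2m}}{(k^{(i)}_m)^2}-1 .$$
The numbers $k^{(i)}_1,k^{(i)}_2,k^{(i)}_4$ are finite constants of the layer and do not vary with the widths.

We label a filter by the layer it produces, so our superscripts exceed those of He et al. by one.

## 3. Theories on Random Convolution

This section states the results, and Appendix A proves them.

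**Notations.** A *route* to the output pixel $p$, written $\gamma\to p$, is a sequence of pixels $(\gamma_0,\dots,\gamma_{L-1})$ with $\gamma_{L-1}=p$ and $\gamma_{i-1}\in\mathcal D^{(i)}_{\gamma_i}$ for all $i$. Let $n_{(l,p)}$ count the routes to $p$ with $\gamma_0=l$. Define $\mathbf f^*=k\mathbf z^*$ by
$$k=k^{(L-1)}_1\prod_{i\in H}\sqrt{k^{(i)}_2},\qquad (\mathbf z^*_p)^2=\sum_l n_{(l,p)}\|X_{:,l}\|^2=\sum_{\gamma\to p}\|X_{:,\gamma_0}\|^2 .$$
He et al. leave $k$ unspecified in their statement, and the expression in their proof omits the square roots.

### 3.1. Convergence

An almost sure limit requires us to say how the widths grow. We cover both successive and simultaneous growth.

**Theorem 3.1 (Convergence Value).** *As the widths go to infinity, the output $\mathbf f$ of a random CNN converges to $\mathbf f^*$ with probability 1, in each of the following senses.*

1. ***Layer by layer.*** *Each layer is widened by appending filters, and the limits $N_i\to\infty$ are taken successively, from the last convolutional layer to the first.*
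2. ***All layers together.*** *The limit is taken along any sequence of networks in which every width strictly increases and the law of each $w^{(i,1)}_1$ stays fixed. The networks may depend on one another in any way.*

He et al. do not specify a sense. They apply the strong law to a layer while its input is held fixed, and then replace that input by its limit. Sense 1 is the iterated limit that this reasoning justifies, and we prove it under their hypotheses alone. Corollary 3.4 treats widths that grow in an arbitrary manner.

One cannot ask for almost sure convergence under arbitrary growth and arbitrary dependence at once.

**Proposition 3.2.** *There is a Gaussian random CNN with two convolutional layers, whose weights are read from fixed infinite arrays, such that almost surely $\limsup_{N_1\to\infty}\mathbf f=\infty$ for every $N_2$. Moreover, $\mathbf f$ is almost surely unbounded along some deterministic nondecreasing sequence of widths with $N_1,N_2\to\infty$.*

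### 3.2. Variance

At finite width the error is governed by
$$V=\frac{K^{(L-1)}_1}{N_{L-1}}+\sum_{i\in H}\frac{K^{(i)}_2}{N_i}.$$

**Theorem 3.3 (Multilayer Variance).** *Every output pixel satisfies*
$$\mathbb E(\mathbf f_p-\mathbf f^*_p)^2\le V\,(\mathbf f^*_p)^2 .$$
*Suppose $\mathbf f^*\ne0$, and let $\Theta$ be the angle between $\mathbf f$ and $\mathbf f^*$, taken as $\pi/2$ if $\mathbf f=0$. Then for $0<\delta<1$, with probability at least $1-\delta$,*
$$\sin\Theta\le\frac{\|\mathbf f-\mathbf f^*\|}{\|\mathbf f^*\|}\le\sqrt{V/\delta}.$$

For $L=2$ this gives Theorem 5.2 of He et al. In the notation of their Theorem 5.3 we have $V\le(L-1)/\overline N$, so our bound is at most the first of their two terms. Their second term, which has order $\overline N^{-1/4}$ and depends on the image, is unnecessary. So is their assumption that at most one route joins two pixels.

**Corollary 3.4.** *Let the smallest width $N_{\min}$ tend to infinity in any manner. Then $\mathbf f\to\mathbf f^*$ in mean square. Convergence is almost sure along every sequence of networks with $\sum 1/N_{\min}<\infty$. The networks of all widths can also be realized on one probability space so that $\mathbf f\to\mathbf f^*$ almost surely, with no restriction on growth.*

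## 4. Discussion and Conclusions

The main difficulty in a random CNN is that weight sharing correlates the pixels of a layer. The proof avoids these correlations because a route visits only one pixel in each layer. Along a single route the network behaves like a fully connected one, and each squared output pixel is a weighted sum over routes. For the same reason, the variance bound does not involve the kernel size, the image size, or the overlap of the windows.

The method depends on $l_2$-norm pooling, as do the theorems it reproves. With average pooling, the norm of a pooled column involves inner products between pixels, so we do not recover the supplementary Theorem A.7 of He et al. Their Theorem 5.4 compares $\mathbf f^*$ with the input. It is a deterministic estimate and combines with our results unchanged.

## A. Proof of Theories on Random Convolution

### A.1. Convergence

For a pixel $p$ of a convolutional layer $i$, write $Y^{(i)}_p=\|Y^{(i)}_p\|\,u^{(i)}_p$ with $u^{(i)}_p$ a unit vector. If the patch is zero, take the first coordinate vector. Put $m=2$ for $i\in H$ and $m=1$ for $i=L-1$. Define the *gain* $G^{(i)}_p$ and a reference variable $\xi_i$ by
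$$G^{(i)}_p=\frac1{N_i}\sum_{j=1}^{N_i}\frac{\mathrm{ReLU}(w^{(i,j)}\cdot u^{(i)}_p)^m}{k^{(i)}_m},\qquad \xi_i=\frac{\mathrm{ReLU}(w^{(i,1)}_1)^m}{k^{(i)}_m}.$$
Since $w^{(i,1)}_1$ is symmetric, $\xi_i$ has mean $1$ and variance $K^{(i)}_m$.

**Lemma A.1 (Route formula).** *At all finite widths,*
$$\mathbf f_p=k\,G^{(L-1)}_p\Big(\sum_{\gamma\to p}\|X_{:,\gamma_0}\|^2\prod_{i\in H}G^{(i)}_{\gamma_i}\Big)^{1/2}.\tag{1}$$
*Given the filters of the earlier layers, the $N_i$ summands of $G^{(i)}_p$ are independent copies of $\xi_i$.*

*Proof.* ReLU is positively homogeneous, so
$$\mathbf f_p=k^{(L-1)}_1G^{(L-1)}_p\|Y^{(L-1)}_p\|,\qquad \|X^{(i)}_{:,p}\|^2=k^{(i)}_2G^{(i)}_p\|Y^{(i)}_p\|^2\quad(i\in H).$$
Pooling and up-sampling give $\|X^{(i)}_{:,p}\|^2=\|Y^{(i)}_p\|^2$. In every layer,
$$\|Y^{(i)}_p\|^2=\sum_{q\in\mathcal D^{(i)}_p}\|X^{(i-1)}_{:,q}\|^2 .$$
Substituting from the output down to the input produces one term per route, which is (1).

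The earlier filters determine $u^{(i)}_p$. The filters of layer $i$ are i.i.d. and independent of them. By isotropy, $w^{(i,j)}\cdot u$ has the law of $w^{(i,1)}_1$ for every fixed unit vector $u$. ∎

**Proof of Theorem 3.1.** The right side of (1) is a fixed continuous function of finitely many gains, and it equals $\mathbf f^*_p$ when they all equal $1$. It therefore suffices to send the gains to $1$.

*Sense 1.* Fix the widths before layer $i$ and condition on the filters there. The earlier gains are then constants, and the strong law gives $G^{(i)}_p\to1$ almost surely as $N_i\to\infty$. Each successive limit thus erases one layer's gains from (1). Only countably many null sets are discarded.

*Sense 2.* Let $\bar\xi_N$ be the mean of $N$ i.i.d. variables with mean $1$ and finite variance. The strong law of Hsu and Robbins (1947) states that
$$\sum_{N\ge1}\Pr(|\bar\xi_N-1|>\varepsilon)<\infty\qquad\text{for every }\varepsilon>0.\tag{2}$$
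By Lemma A.1, $G^{(i)}_p$ has the law of $\bar\xi_{N_i}$ for the variable $\xi_i$, whatever the other widths are. No value of $N_i$ occurs twice in the sequence, so (2) and the Borel–Cantelli lemma give $G^{(i)}_p\to1$ almost surely. ∎

### A.2. Variance

**Proof of Theorem 3.3.** If $\mathbf f^*_p=0$, then $\mathbf f_p=0$ by (1). Otherwise the weights $\pi_\gamma=\|X_{:,\gamma_0}\|^2/(\mathbf z^*_p)^2$ sum to $1$, and
$$R:=\frac{\mathbf f_p}{\mathbf f^*_p}=G^{(L-1)}_p\Big(\sum_{\gamma\to p}\pi_\gamma\prod_{i\in H}G^{(i)}_{\gamma_i}\Big)^{1/2}.$$
The conditional law in Lemma A.1 does not depend on the earlier filters. Hence each gain is independent of all earlier layers, and the gains along any one route are independent. They have mean $1$, so
$$\mathbb ER^2=\mathbb E\big(G^{(L-1)}_p\big)^2=1+K^{(L-1)}_1/N_{L-1}.$$

For a gain $G$ of layer $i\in H$, put $t_i=1-\mathbb E\sqrt G$, which lies in $[0,1]$. Since $\mathbb EG=1$,
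$$2t_i=\mathbb E(\sqrt G-1)^2\le\mathbb E(G-1)^2=K^{(i)}_2/N_i .$$
Concavity of the square root gives
$$\mathbb ER\ge\sum_{\gamma\to p}\pi_\gamma\prod_{i\in H}\mathbb E\sqrt{G^{(i)}_{\gamma_i}}=\prod_{i\in H}(1-t_i)\ge1-\sum_{i\in H}t_i .$$
Therefore $\mathbb E(R-1)^2=\mathbb ER^2-2\,\mathbb ER+1\le V$.

Summing over $p$ gives $\mathbb E\|\mathbf f-\mathbf f^*\|^2\le V\|\mathbf f^*\|^2$, and Markov's inequality gives the probability bound. Finally, $\|\mathbf f^*\|\sin\Theta$ is the distance from $\mathbf f^*$ to the span of $\mathbf f$, which is at most $\|\mathbf f-\mathbf f^*\|$. ∎

### A.3. Complements on the sense of convergence

**Proof of Corollary 3.4.** We have $V=O(1/N_{\min})$, which gives convergence in mean square. If $\sum1/N_{\min}<\infty$, then $\sum\|\mathbf f-\mathbf f^*\|^2$ has finite expectation, so its terms tend to zero almost surely.

The last claim uses the standard quantile coupling. Take one uniform variable $U$ on $(0,1)$. For each choice of widths, let $Q$ be the quantile function of $\|\mathbf f-\mathbf f^*\|$, and draw the network from its conditional law given $\|\mathbf f-\mathbf f^*\|=Q(U)$. Each network then has the correct law, and Theorem 3.3 gives $Q(U)\le\|\mathbf f^*\|\sqrt{V/(1-U)}\to0$. ∎

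**Proof of Proposition 3.2.** Take a single pixel, the input $X=1$, and independent standard Gaussian weights $g_j$ and $h_{sj}$. At widths $(n,M)$ the output is
$$\mathbf f(n,M)=\frac1M\sum_{s\le M}\mathrm{ReLU}\Big(n^{-1/2}\sum_{j\le n}h_{sj}\,\mathrm{ReLU}(g_j)\Big)\ \ge\ \frac1{M\sqrt n}\sum_{j\le n}h_{1j}\,\mathrm{ReLU}(g_j).$$
The terms of the last sum are i.i.d. with mean $0$ and variance $1/2$. By the law of the iterated logarithm, almost surely $\limsup_n\mathbf f(n,M)=\infty$ for every $M$.

We can therefore choose $0=n_0<n_1<\cdots$ so that, with probability at least $1-2^{-M}$, some $n\in(n_{M-1},n_M]$ has $\mathbf f(n,M)>M$. Use the widths $(n,M)$ for $n$ in that interval, and apply the Borel–Cantelli lemma. ∎

**Proof of (2).** For completeness we recall the classical truncation argument, for the case $\xi\ge0$ that we use. Put $\eta=\xi\,\mathbf 1\{\xi\le N\}$, so that $|\mathbb E\eta-1|\le\varepsilon/2$ for large $N$. A union bound and Markov's inequality for the fourth power of the centered truncated sum give
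$$\Pr(|\bar\xi_N-1|>\varepsilon)\le N\Pr(\xi>N)+\Big(\frac2\varepsilon\Big)^4\Big(\frac{16\,\mathbb E\eta^4}{N^3}+\frac{3(\mathbb E\xi^2)^2}{N^2}\Big).$$
For $x\ge0$ we have $\sum_{N<x}N\le x^2$ and $\sum_{N\ge x}x^4N^{-3}\le2x^2$. Since $\mathbb E\xi^2<\infty$, the right side is summable in $N$. ∎
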